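# Constrained Posterior Sampling Converges to the Conditional Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained generator should return feasible samples with the frequencies that the data assigns to them. Constrained Posterior Sampling (CPS) projects the posterior mean estimate at each DDIM step. Its known convergence theorem covers isotropic Gaussian data with a single feasible point, and leaves an error floor. We show that CPS, with suitable schedules, samples the data distribution conditioned on the constraints. For every nondegenerate Gaussian and every consistent linear system, $T$ deterministic steps give 2-Wasserstein error $O(\log T/T)$. No schedule improves this by more than the logarithm. For a class of smooth, possibly multimodal distributions and every closed convex constraint set, a stochastic schedule gives 1-Wasserstein error $O((\log T/T)^{1/4})$. For a single feasible point, we remove the floor and show that the worst-case rate over noise schedules is exactly $T^{-1/2}$.

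## 1 Introduction

Suppose that a stress test calls for electricity demand curves with a prescribed daily total. Many curves have that total, and the test is informative only if they appear in the right proportions. A guarantee for such a generator should have three properties:

- **Distributional accuracy:** It should compare the output with the conditional data distribution.
- **General constraints:** It should allow underdetermined systems and inequalities.
- **Vanishing error:** Its bound should tend to zero as the number of steps grows.

Narasimhan et al. [1] introduced CPS and analyzed it for data $\mathcal N(\mu,I_n)$ and a system $Az=y$ with a unique solution $x^*$. Their Theorem 4.4 gives a bound on $\|x^{\rm gen}-x^*\|$ that approaches the floor $\sqrt{\bar\alpha_1}(\|x^*\|+\|\mu\|)/k$ at rate $O(1/T)$, where $k$ scales the penalty. The target there is a point mass, so the result does not show how CPS distributes its samples. **This paper makes four contributions:**

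1. For correlated Gaussian data and linear systems of any rank, deterministic CPS converges to the exact conditional law at rate $O(\log T/T)$. The bound extends to strongly log-concave data with an explicit bias term (Theorem 4.2).
2. Stochastic CPS converges to the conditional law on every closed convex set, without log-concavity of the data (Theorem 4.4).
3. In the setting of [1], and for more general data, the error is $O(1/(k\sqrt T))$ for every noise schedule. This is sharp (Theorem 4.5).
4. The rate in item 1 is optimal for deterministic CPS up to the logarithm. Convergence can fail if the noise estimate is recomputed after projection, or if deterministic sampling is used with inequalities (Theorem 4.6).

## 2 Preliminaries

**Notations:** The data density on $\mathbb R^n$ is $p_{\rm data}\propto e^{-f}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $W_p$ for the Wasserstein distances. The constraint set $\mathcal C$ is nonempty, closed and convex, with projection $P_{\mathcal C}$. For a matrix $A\ne0$, $P$ is the orthogonal projector onto $\ker A$, $Q=I-P$, and $\lambda^+_{\min}(A^TA)$ is the least positive eigenvalue of $A^TA$.

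**Example I:** Fixing the mean and five values of a series of length 96 leaves 90 degrees of freedom. Theorem 4.2 covers this for a Gaussian autoregressive series. Fixing the location of the maximum, or imposing open-high-low-close inequalities, gives a polyhedron, which Theorem 4.4 covers.

### 2.1 Diffusion Models

Let $1=\bar\alpha_0>\dots>\bar\alpha_T=0$. The forward process at step $t$ is $\sqrt{\bar\alpha_t}X+\sqrt{1-\bar\alpha_t}\,\xi$, with $X\sim p_{\rm data}$ and $\xi$ an independent standard Gaussian. As in the proof in [1], we use the exact denoiser:
$$\hat z_0=\mathbb E[X\mid z_t],\qquad \hat\epsilon=\frac{z_t-\sqrt{\bar\alpha_t}\,\hat z_0}{\sqrt{1-\bar\alpha_t}}.$$
At $t=T$, $\hat z_0$ is the data mean. Put $\mathrm{SNR}_t=\bar\alpha_t/(1-\bar\alpha_t)$. The **geometric schedule** is the usual uniform grid in log-SNR, with the following endpoints:
$$\sqrt{\mathrm{SNR}_t}=T(1+h)^{-(t-1)}\quad(1\le t\le T-1),\qquad h=T^{2/(T-2)}-1\sim\frac{2\log T}{T}.$$

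### 2.2 Related Work

#### 2.2.1 Training-based Constrained Generation

Guo, Tang and Xu [3] obtain distributional guarantees under hard constraints by learning a Doob transform. This requires fitting a guidance function for the constraint.

#### 2.2.2 Training-free Constrained Generation

Correcting the denoised estimate goes back to DDNM [4] and related methods. DDS [5], like CPS, keeps the original noise estimate. Liang et al. [6] and Aghapour et al. [7] analyze versions in which the score is rebuilt from the projected estimate. Their bounds contain mismatch terms that persist as the grid is refined. The analysis of Predict-Project-Renoise [8] also leaves an irreducible bias. Tweedie moment projection [9] is exact for Gaussian data in continuous time, but uses the Jacobian of the denoiser.

The closest consistency result is that of Jiao et al. [10], for a different DDIM variant, bounded data and noisy linear measurements. Their main theorems give convergence without a rate, using a stochasticity parameter that tends to infinity. Theorem 4.4 shares this idea of making DDIM behave like Langevin dynamics. Xun et al. [11] combine diffusion with annealed Langevin dynamics for noisy linear measurements. Unlike us, they allow inexact scores. Explicit dual variables have been added to diffusion samplers in [12, 13].

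To our knowledge, Theorem 4.2 is the first proof that a deterministic, Jacobian-free projection sampler recovers the conditional law of correlated Gaussian data.

Theorem 4.4 reduces CPS to projected Langevin Monte Carlo [14]. Lamperski [15] obtained the exponent $1/4$ for that chain on compact sets. We prove the version we need using reflection coupling, as in [16], and the variational method of [17]. The new part is the reduction.

> **Problem Setup.** Let $\pi$ have density proportional to $e^{-f}\mathbf 1_{\mathcal C}$ with respect to Lebesgue measure on the affine hull of $\mathcal C$. This is the law of $X$ given $X\in\mathcal C$ when $\mathcal C$ has interior, and given $AX=y$ when $\mathcal C=\{Az=y\}$. The goal is to bound the distance from $\mathrm{Law}(x^{\rm gen})$ to $\pi$.

## 3 Method: Constrained Posterior Sampling as a Dual Iteration

**Algorithm 1** (CPS [1], based on DDIM [2]). Draw $z_T\sim\mathcal N(0,I_n)$. For $t=T,\dots,1$, using fresh standard Gaussian noise $\xi$, compute
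$$\hat z_{0,\rm pr}=\arg\min_z\ \|z-\hat z_0\|^2+\gamma(t)\Pi(z),$$
$$z_{t-1}=\sqrt{\bar\alpha_{t-1}}\,\hat z_{0,\rm pr}+\sqrt{1-\bar\alpha_{t-1}-\sigma_t^2}\,\hat\epsilon+\sigma_t\xi .$$
Return $x^{\rm gen}=z_0$.

Fix $k\ge1$. We consider two penalties.

- **(P1)** $\mathcal C=\{Az=y\}$, $\Pi(z)=\|Az-y\|^2$ and $\gamma(t)\ge 2k(T-t+1)/\lambda^+_{\min}(A^TA)$.
- **(P2)** $\Pi(z)=\mathrm{dist}(z,\mathcal C)^2$ and $\gamma(t)\ge2k(T-t+1)$.

Equality in (P1) is the choice analyzed in [1]. Both allow $\gamma=\infty$, meaning exact projection.

Count steps forward by $j=T-t\in\{0,\dots,N\}$, where $N=T-1$. Set $\ell_j=\sqrt{\mathrm{SNR}_t}$, $w_j=z_t/\sqrt{1-\bar\alpha_t}$, and, for $j<N$, $\rho_j=(1-\sigma_t^2/(1-\bar\alpha_{t-1}))^{1/2}$. Let $D_\ell(w)$ be the mean of
$$\nu_{\ell,w}(dx)\propto\exp\left(-f(x)+\ell\langle w,x\rangle-\ell^2\|x\|^2/2\right)dx .$$
Then $\hat z_0=D_j:=D_{\ell_j}(w_j)$ and $\hat\epsilon=e_j:=w_j-\ell_jD_j$. Writing $Y_j=\hat z_{0,\rm pr}$, the algorithm becomes
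$$w_0=z_T,\qquad w_{j+1}=\ell_{j+1}Y_j+\rho_je_j+\sqrt{1-\rho_j^2}\,\xi_j,\qquad x^{\rm gen}=Y_N. \tag{1}$$
The proximal step multiplies $D_j-P_{\mathcal C}D_j$ by $(I+\gamma A^TA)^{-1}$ under (P1), and by $(1+\gamma)^{-1}$ under (P2). Hence
$$\|Y_j-P_{\mathcal C}D_j\|\le\varepsilon_j\,\mathrm{dist}(D_j,\mathcal C),\qquad \varepsilon_j=\frac1{1+2k(j+1)}. \tag{2}$$

To see the mechanism, take $\mathcal C=\ker A$, exact projection, $\sigma_t=0$ and the geometric schedule. For $j\ge1$, equation (1) reads
$$Pw_{j+1}=Pw_j+h\ell_jPD_j,\qquad Qw_{j+1}=Qw_j-\ell_jQD_j .$$

- **The latent acts as a Lagrange multiplier.** Because CPS keeps the old noise estimate, $Qw_j$ accumulates the past violations $QD_j$. This drives later violations toward zero.
- **For Gaussian data, the resulting errors cancel.** The estimate $PD_j$ equals the exact conditional denoiser plus a linear function of $QD_j$. Its error therefore enters the first update through $h\ell_jQD_j=h(Qw_j-Qw_{j+1})$, which can be summed by parts.

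## 4 Theoretical Justification

**Assumption 4.1.** The function $f$ is $C^2$, with $\alpha I\preceq\nabla^2f\preceq\beta I$ and $0<\alpha\le1\le\beta$. The set $\mathcal C=\{Az=y\}$ is nonempty, and $r=\mathrm{rank}(A)\ge1$ is arbitrary.

Fix any symmetric $H$ with $\alpha I\preceq H\preceq\beta I$, and set
$$\kappa=\beta/\alpha,\qquad \omega=\sup_x\|\nabla^2f(x)-H\|,\qquad R=\sqrt n+\min_{x\in\mathcal C}\|\nabla f(x)\|.$$
For $\mathcal N(\mu,\Sigma)$, the choice $H=\Sigma^{-1}$ gives $\omega=0$.

**Theorem 4.2.** *Suppose Assumption 4.1 holds. Run Algorithm 1 with (P1), the geometric schedule and $\sigma_t=0$. There is a constant $C$, bounded by a universal polynomial in $\kappa$, such that for $T\ge C$,*
$$W_2(\mathrm{Law}(x^{\rm gen}),\pi)\le CR\,\frac{\log T}{T}+C\omega\left(\sqrt r+R\sqrt{\frac{\log T}{T}}\right),$$
$$\left(\mathbb E\,\mathrm{dist}(x^{\rm gen},\mathcal C)^2\right)^{1/2}\le\frac{CR}{kT^3}.$$
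*In particular, $W_2(\mathrm{Law}(x^{\rm gen}),\pi)\le CR\log T/T$ for every nondegenerate Gaussian.*

**Implications.** CPS recovers the Gaussian conditional mean and covariance even though its projection ignores $\Sigma$. The bound holds for all penalties in (P1), which is consistent with the insensitivity to $\gamma(t)$ reported in [1]. For non-Gaussian data, the limiting error is at most $C\omega\sqrt r$, with no dependence on $n$ or $y$. When $r=n$, the second bound gives error $O(T^{-3})$ on this schedule. The proof is in Appendix A.1.

**Assumption 4.3.** The function $f$ is $C^2$, with $\|\nabla^2f\|\le\beta$. For some $\alpha\in(0,1]$ and $R_0\ge0$,
$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\alpha\|x-x'\|^2\quad\text{whenever }\|x-x'\|\ge R_0 .$$

This includes every bounded distribution convolved with a nondegenerate Gaussian, and in particular finite Gaussian mixtures with a common covariance.

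**Theorem 4.4.** *Suppose Assumption 4.3 holds, and let $\mathcal C$ be any nonempty closed convex set. Run Algorithm 1 with (P1) or (P2), the geometric schedule, $\sigma_1=0$ and, for $t\ge2$,*
$$\sigma_t^2=\begin{cases}1-\bar\alpha_{t-1},&\mathrm{SNR}_t<\sqrt T,\\ (1-\bar\alpha_{t-1})\,\mathrm{SNR}_{t-1}^{-1/3},&\mathrm{SNR}_t\ge\sqrt T.\end{cases}$$
*There is a constant $C=C(f,\mathcal C)$ such that for $T\ge C$,*
$$W_1(\mathrm{Law}(x^{\rm gen}),\pi)\le C\left(\frac{\log T}{T}\right)^{1/4}.$$

**Implications.** The control parameters already present in CPS suffice to make it asymptotically exact. Their values do not depend on $f$ or $\mathcal C$. The set may be unbounded, have corners, or combine equalities with inequalities. The proof is in Appendix A.2.

**Theorem 4.5.** *Suppose Assumption 4.3 holds and $Az=y$ has a unique solution $x^*$. With (P1), $\sigma_t=0$ and any noise schedule,*
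$$\|x^{\rm gen}-x^*\|\le C(f,x^*)\,\frac{\|z_T\|+\sqrt T}{kT}.$$
*Conversely, take data $\mathcal N(1,1)$, $A=1$, $y=0$ and equality in (P1). For all large $T$, some schedule gives $\mathbb E|x^{\rm gen}-x^*|\ge c/(k\sqrt T)$, where $c>0$ is absolute.*

**Implications.** This covers every instance of Theorem 4.4 of [1]. The error tends to zero for each fixed $k$, so $k$ need not depend on the tolerance. The lower bound shows that the floor in [1] cannot be removed while keeping the rate $1/T$ for all schedules. The proof is in Appendix A.3.

**Theorem 4.6.** *Let $\sigma_t=0$.*

*(a) For data $\mathcal N(0,I_n)$ and (P1), every schedule has $W_2(\mathrm{Law}(x^{\rm gen}),\pi)\ge\sqrt{n-r}/(2T)$.*

*(b) Let $f(x)=x_1^2+x_1x_2+x_2^2+gx_2$ with $g>0$, and let $\mathcal C=\{x_2=0\}$. Use exact projection and the geometric schedule, but recompute $\hat\epsilon$ from $\hat z_{0,\rm pr}$. Then $\liminf_{T\to\infty}W_1(\mathrm{Law}(x^{\rm gen}),\pi)\ge g/6$.*

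*(c) For data $\mathcal N(0,1)$, $\mathcal C=[0,\infty)$ and (P2), every schedule has $W_1(\mathrm{Law}(x^{\rm gen}),\pi)\ge1/8$.*

**Implications.** Part (a) is the familiar variance loss of DDIM, and matches Theorem 4.2 in $T$ up to the logarithm. Part (b) concerns "CPS with noise correction", which performed worse in the experiments of [1]. That variant can have arbitrarily large bias on problems where CPS has none. Part (c) shows that Theorem 4.4 needs injected noise. The proof is in Appendix A.4.

**Limitations.** We assume an exact denoiser. Theorems 4.2 and 4.4 use a particular noise schedule. The constant in Theorem 4.4 depends on the dimension and can be exponential in $\beta R_0^2$. We do not prove that the exponent $1/4$ or the term $\omega\sqrt r$ is optimal. The hinge penalty implemented in [1] is covered only when it returns the exact projection.

## 5 Conclusion

With suitable schedules, CPS converges to the conditional data distribution. For Gaussian data and linear equalities, it does so deterministically, at the best rate available to deterministic CPS up to a logarithm. Injected noise extends convergence to multimodal data and convex constraints.

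**Future work.** Natural next steps are to allow learned denoisers and to decide whether the logarithm in Theorem 4.2 is necessary.

## References

[1] S. S. Narasimhan, S. Agarwal, L. Rout, S. Shakkottai, S. Chinchali. Constrained Posterior Sampling: Time Series Generation with Hard Constraints. NeurIPS 2025; arXiv:2410.12652.

[2] J. Song, C. Meng, S. Ermon. Denoising Diffusion Implicit Models. ICLR 2021.

[3] Z. Guo, W. Tang, R. Xu. Conditional Diffusion Guidance under Hard Constraint: A Stochastic Analysis Approach. arXiv:2602.05533.

[4] Y. Wang, J. Yu, J. Zhang. Zero-Shot Image Restoration Using Denoising Diffusion Null-Space Model. ICLR 2023.

[5] H. Chung, S. Lee, J. C. Ye. Decomposed Diffusion Sampler for Accelerating Large-Scale Inverse Problems. ICLR 2024.

[6] Y. Liang, P. Ju, Y. Liang, N. Shroff. Theory on Score-Mismatched Diffusion Models and Zero-Shot Conditional Samplers. arXiv:2410.13746.

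[7] A. Aghapour, E. Bayraktar, A. Cohen. Conditional Diffusion Under Linear Constraints: Langevin Mixing and Information-Theoretic Guarantees. arXiv:2605.05387.

[8] O. Rochman-Sharabi, G. Louppe. Predict-Project-Renoise: Sampling Diffusion Models under Hard Constraints. arXiv:2601.21033.

[9] B. Boys et al. Tweedie Moment Projected Diffusions for Inverse Problems. TMLR, 2024.

[10] Y. Jiao, N. Li, C. Cai, Y. Chen, G. Li. Provable Diffusion-Based Posterior Sampling for Linear Inverse Problems via DDIM. arXiv:2607.19333.

[11] Z. Xun, S. Gupta, E. Price. Posterior Sampling by Combining Diffusion Models with Annealed Langevin Dynamics. arXiv:2510.26324.

[12] M. Kim, A. Levy, G. Wetzstein. Dual Ascent Diffusion for Inverse Problems. Preprint, 2025.

[13] S. Hadou, Y. B. Uslu, A. Ribeiro. Constrained Diffusion Models with Primal-Dual Inference. arXiv:2606.17192.

[14] S. Bubeck, R. Eldan, J. Lehec. Sampling from a Log-Concave Distribution with Projected Langevin Monte Carlo. Discrete Comput. Geom., 2018.

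[15] A. Lamperski. Projected Stochastic Gradient Langevin Algorithms for Constrained Sampling and Non-Convex Learning. COLT 2021.

[16] A. Eberle, M. Majka. Quantitative Contraction Rates for Markov Chains on General State Spaces. Electron. J. Probab., 2019.

[17] A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via Convex Optimization. JMLR, 2019.

[18] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

## Appendix A: Proofs

Translating the data and $\mathcal C$ by $x_0$ translates $z_t$ by $\sqrt{\bar\alpha_t}x_0$ and leaves $z_T$ unchanged. We may therefore put the origin at any point of $\mathcal C$. Then $\|Y_j\|\le\|D_j\|$.

We use two standard facts about a probability measure $\nu\propto e^{-V}$ with $mI\preceq\nabla^2V\preceq MI$ and $m>0$.

- **(F1)** $M^{-1}I\preceq\mathrm{Cov}_\nu\preceq m^{-1}I$, and $\mathrm{Var}_\nu\,\phi\le m^{-1}\mathbb E_\nu\|\nabla\phi\|^2$. These follow from the Cramér–Rao and Brascamp–Lieb inequalities.
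- **(F2)** If $\nu'\propto e^{-V'}$, then $W_2(\nu',\nu)\le m^{-1}\|\nabla V'-\nabla V\|_{L^2(\nu')}$. This combines the logarithmic Sobolev and Talagrand inequalities [18]. It also bounds the difference of the means.

### A.1 Proof of Theorem 4.2

Choose the origin in $\mathcal C$ so that $\|\nabla f(0)\|\le R$. Then $\mathcal C=\ker A$. In this subsection, $C$ denotes constants polynomial in $\kappa$, and $T$ exceeds such a constant.

We have $\ell_1=1/T\le h\le1$, $\ell_{j+1}=(1+h)\ell_j$ and $\ell_N=T$. Put
$$q_j=\alpha+\ell_j^2,\quad\theta_j=\ell_j^2/q_j,\quad u_j=Pw_j,\quad v_j=Qw_j,\quad b_j=QD_j .$$
With sums over $1\le j<N$,
$$1+h\theta_j\le\sqrt{q_{j+1}/q_j},\qquad\sum_j\frac{h\ell_j}{q_j}\le C,\qquad\sum_j\frac{h\ell_j}{q_j}\min\{1,h/\theta_j\}\le C\sqrt h. \tag{3}$$
The first inequality is Cauchy–Schwarz applied to $\alpha+\ell_j\ell_{j+1}$. The second compares the sum with $\int_0^\infty d\ell/(\alpha+\ell^2)$. For the third, sum $Ch\ell_j$ over $\ell_j\le\sqrt h$ and $h^2/\ell_j$ over $\ell_j>\sqrt h$.

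Under (P1), $Y_j=PD_j+M_jb_j$, where $M_j$ acts on the range of $Q$ and $0\preceq M_j\preceq\varepsilon_jI$. Let $B_j=I-(1+h)M_j$ on that space, so $\|B_j\|\le1$. For $1\le j<N$, equation (1) gives
$$u_{j+1}=u_j+h\ell_jPD_j,\qquad v_{j+1}=v_j-\ell_jB_jb_j. \tag{4}$$

Lemma A.1 below describes the denoiser through symmetric matrices $J$. For any such $J$ at level $\ell_j$, the matrix $S=\ell_j^2QJQ$ has spectrum in $[\theta_j/\kappa,\theta_j]$ on the range of $Q$. Hence
$$\|I-B_jS\|=\|I-SB_j\|\le a_j:=1-\theta_j/\kappa+2\varepsilon_j\theta_j .$$
For $j\ge2\kappa$, we have $a_j\le1-\theta_j/(2\kappa)$. For $j<2\kappa$, we have $\ell_j\le2/T$ and so $\theta_j\le4\kappa/T^2$. Thus every product of consecutive $a_j$ is at most 2.

Let $j_*$ be the first index with $\theta_j>12\kappa h$. Then $j_*\ge2\kappa$, and
$$\ell_j^2+\theta_j\le Ch\quad(j\le j_*),\qquad(1+h)^2a_j\le1-\frac{\theta_j}{4\kappa}\quad(j\ge j_*). \tag{5}$$
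Fix $z_T$, and define the finite number
$$K=R+\|z_T\|+\max_{1\le j\le N}\|u_j\|/\sqrt{q_j}.$$

**Step 1: the multiplier is bounded.** Lemma A.1, applied to $w_j$ and $0$, gives
$$\|b_j-\ell_jQJQv_j\|\le\frac{CR}{q_j}+\frac{\beta\ell_j\|u_j\|}{q_j^2}\le\frac{CK}{q_j}.$$
Therefore $\|v_{j+1}\|\le a_j\|v_j\|+CK\ell_j/q_j$. Also $\|w_1-z_T\|=\ell_1\|Y_0\|\le CR/T$.

For $j\le j_*$, summation gives $\|v_j\|\le CK(1+\ell_j/h)$. Hence $\ell_j\|v_j\|\le CK$ by (5). For $j\ge j_*$,
$$\ell_{j+1}\|v_{j+1}\|\le\left(1-\frac{\theta_j}{4\kappa}\right)\ell_j\|v_j\|+CK\theta_j .$$
By induction, for all $1\le j\le N$,
$$\ell_j\|v_j\|\le CK,\qquad\|b_j\|\le CK/q_j. \tag{6}$$

**Step 2: the violation is small.** Let $w'=u_j+v_{j+1}$. By Lemma A.1 and (4), $QD_{\ell_j}(w')=(I-SB_j)b_j$ for a matrix $S$ as above. Its norm is at most $a_j\|b_j\|$.

The gradients of the potentials of $\nu_{\ell_{j+1},w_{j+1}}$ and $\nu_{\ell_j,w'}$ differ at $x$ by
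$$(\ell_{j+1}^2-\ell_j^2)x-h\ell_jw'-h\ell_j\ell_{j+1}PD_j .$$
By (6), both $\ell_j\|w_j\|$ and $\ell_j\|w'\|$ are at most $CKq_j$. Lemma A.1 and (F1) then give $\|D_j\|\le CK$ and $\|x\|_{L^2(\nu_{\ell_j,w'})}\le CK$. The displayed difference therefore has $L^2$ norm at most $ChKq_j$.

By (F2), $\|D_{j+1}-D_{\ell_j}(w')\|\le ChK$, and so
$$\|b_{j+1}\|\le a_j\|b_j\|+ChK .$$
For $j\le j_*$, (5) and (6) give $\theta_j\|b_j\|\le ChK$. For $j\ge j_*$, since $\theta_{j+1}\le(1+h)^2\theta_j$,
$$\theta_{j+1}\|b_{j+1}\|\le\left(1-\frac{\theta_j}{4\kappa}\right)\theta_j\|b_j\|+ChK\theta_j .$$
Induction, (6) and (3) yield
$$\|b_j\|\le CK\min\{1,h/\theta_j\},\qquad\sum_j\frac{h\ell_j}{q_j}\|b_j\|\le CK\sqrt h. \tag{7}$$

**Step 3: bounding $K$.** Since $\omega\le\beta$ and $\sqrt r\le R$, Lemmas A.1 and A.2 give
$$\|PD_j\|\le\frac{\ell_j\|u_j\|+C(R+\|b_j\|)}{q_j}.$$
By (3) and (4),
$$\frac{\|u_{j+1}\|}{\sqrt{q_{j+1}}}\le\frac{\|u_j\|}{\sqrt{q_j}}+C\frac{h\ell_j}{q_j}(R+\|b_j\|).$$
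Summing gives $K\le C(R+\|z_T\|)+C\sqrt hK$. For $T$ large, we conclude that
$$K\le C(R+\|z_T\|),\qquad\|K\|_{L^2}\le CR. \tag{8}$$
Now $\mathrm{dist}(x^{\rm gen},\mathcal C)\le\varepsilon_N\|b_N\|\le CK/(kT^3)$ by (6). This proves the second claim.

**Step 4: summation by parts.** Let $\bar D_j=\bar D_{\ell_j}$ and $L_j=L_{\ell_j}$ be as in Lemma A.2, so that $PD_j=\bar D_j(u_j)+L_jb_j+\eta_j$. Define
$$\tilde u_j=u_j+hL_jv_j .$$
Equation (4) gives $\ell_jb_j=v_j-v_{j+1}+\ell_{j+1}M_jb_j$. Substituting, we obtain
$$\tilde u_{j+1}=\tilde u_j+h\ell_j\bar D_j(\tilde u_j)+E_j, \tag{9}$$
where
$$E_j=h\ell_j\big(\bar D_j(u_j)-\bar D_j(\tilde u_j)\big)+h(L_{j+1}-L_j)v_{j+1}+h\ell_{j+1}L_jM_jb_j+h\ell_j\eta_j .$$

The map $\bar D_j$ is $(\ell_j/q_j)$-Lipschitz, and $\|L_j\|\le\beta/q_j$. The resolvent identity gives $\|L_{j+1}-L_j\|\le3\beta h\ell_j^2/q_j^2$. By (6), the first two terms of $E_j$ are therefore at most $CKh^2\ell_j/q_j$.

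By (7), $\sqrt{\theta_j}\|b_j\|\le CK\sqrt h$. So the third term is at most $CKh^{3/2}/(j+1)$. By Lemma A.2, the fourth is at most $C\omega(h\ell_j/q_j)(\|b_j\|+\sqrt r)$.

Using (3), (7) and $\sqrt h\log T\le C$, we get
$$\sum_j\|E_j\|\le CKh+C\omega(\sqrt r+K\sqrt h). \tag{10}$$

**Step 5: comparison with the exact conditional flow.** Let $\bar u'(\ell)=\bar D_\ell(\bar u(\ell))$, with $\bar u(0)=Pz_T$. Take $U\sim\pi$ and an independent standard Gaussian $G$ on $\ker A$.

The law of $\ell U+G$ solves the continuity equation with velocity $\mathbb E[U\mid\ell U+G=\cdot\,]=\bar D_\ell$. This field is smooth and globally Lipschitz in space. Hence $\bar u(\ell)$ has the law of $\ell U+G$. For each fixed $\ell$, couple them so that $\bar u(\ell)=\ell U+G$.

Differentiating the posterior mean gives
$$\bar u''=\mathrm{Cov}(U,\phi(U)\mid\bar u),\qquad\phi(x)=\langle\bar u+\ell\bar D_\ell(\bar u),x\rangle-\ell\|x\|^2 .$$
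Here $\nabla\phi(U)=2G-\mathbb E[G\mid\bar u]$ has $L^2$ norm at most $2\sqrt n$. Cauchy–Schwarz and (F1) give $\|\bar u''(\ell)\|_{L^2}\le2\sqrt n/(\alpha+\ell^2)$. Thus $\bar u_j=\bar u(\ell_j)$ satisfies
$$\bar u_{j+1}=\bar u_j+h\ell_j\bar D_j(\bar u_j)+\zeta_j,\qquad\|\zeta_j\|_{L^2}\le\sqrt n\,h^2\ell_j^2/q_j .$$

Subtract this from (9) and use (3):
$$\frac{\|\tilde u_{j+1}-\bar u_{j+1}\|}{\sqrt{q_{j+1}}}\le\frac{\|\tilde u_j-\bar u_j\|+\|E_j\|+\|\zeta_j\|}{\sqrt{q_j}} .$$
Both $u_1$ and $\bar u_1$ are within $CR/T$ of $Pz_T$ in $L^2$, and $\|\tilde u_1-u_1\|\le ChK$. Also $\sum_j\|\zeta_j\|_{L^2}/\sqrt{q_j}\le C\sqrt n\,h$. By (8) and (10),
$$\|\tilde u_N-\bar u_N\|_{L^2}/\sqrt{q_N}\le CRh+C\omega(\sqrt r+R\sqrt h).$$
Since $\bar D_N$ is $q_N^{-1/2}$-Lipschitz, the same bound holds for $\|\bar D_N(\tilde u_N)-\bar D_N(\bar u_N)\|_{L^2}$.

Finally, $x^{\rm gen}=\bar D_N(u_N)+(L_N+M_N)b_N+\eta_N$. By (6) and $q_N\ge T^2$, this is within $ChK$ of $\bar D_N(\tilde u_N)$. By (F1), $\|\bar D_N(\bar u_N)-U\|_{L^2}\le\sqrt n/T$. The triangle inequality proves the first claim. ∎

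In the following two lemmas, $q=\alpha+\ell^2$. For $u\in\ker A$, $\bar D_\ell(u)$ is the mean of the measure $\bar\nu$ on $\ker A$ with potential $f(x)-\ell\langle u,x\rangle+\ell^2\|x\|^2/2$.

**Lemma A.1.** *For any $w,w'$, we have $D_\ell(w)-D_\ell(w')=\ell J(w-w')$ for a symmetric $J$ with*
$$(\beta+\ell^2)^{-1}I\preceq J\preceq q^{-1}I,\qquad\|QJP\|\le\beta/q^2 .$$
*Moreover, $\|D_\ell(0)\|\le CR/q$. The map $\bar D_\ell$ is $(\ell/q)$-Lipschitz, and $\|\bar D_\ell(0)\|\le CR/q$.*

*Proof.* The Jacobian of $D_\ell$ is $\ell\,\mathrm{Cov}_{\nu_{\ell,w}}$. Average it along the segment and apply (F1). The off-diagonal bound follows from $QJP=Q(J-I/q)P$.

For $D=D_\ell(0)$, integration by parts under $\nu_{\ell,0}$ gives $\mathbb E\nabla f+\ell^2D=0$. By (F1), $\|\mathbb E\nabla f-\nabla f(D)\|\le\beta\sqrt{n/\alpha}$. Strong convexity then gives $q\|D\|\le\|\nabla f(0)\|+\beta\sqrt{n/\alpha}$.

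The same arguments apply to the restriction of $f$ to $\ker A$. ∎

**Lemma A.2.** *Let $L_\ell=-(PHP+\ell^2I)^{-1}PHQ$, with the inverse taken on $\ker A$. Then $\|L_\ell\|\le\beta/q$, and*
$$PD_\ell(w)=\bar D_\ell(Pw)+L_\ell QD_\ell(w)+\eta,\qquad\|\eta\|\le\frac{C\omega}{q}\big(\|QD_\ell(w)\|+\sqrt r\big).$$

*Proof.* The norm bound is immediate. Let $X\sim\nu_{\ell,w}$, and condition on $QX=v$. Compare the law of $PX-L_\ell v$ with $\bar\nu$ for $u=Pw$. The gradients of their potentials differ at $x\in\ker A$ by
$$P\big[\nabla f(x+L_\ell v+v)-\nabla f(x)\big]+\ell^2L_\ell v .$$
By definition, $PH(L_\ell v+v)+\ell^2L_\ell v=0$. The difference therefore has norm at most $\omega(1+\kappa)\|v\|$. By (F2),
$$\|\mathbb E[PX\mid QX=v]-L_\ell v-\bar D_\ell(Pw)\|\le\omega(1+\kappa)\|v\|/q .$$
Average over $v$, using $\mathbb E\|QX\|\le\|QD_\ell(w)\|+\sqrt{r/q}$ from (F1). ∎

### A.2 Proof of Theorem 4.4

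Put the origin in the relative interior of $\mathcal C$. Constants $c,C>0$ now depend on $f$ and $\mathcal C$, and $T$ is large. Assumption 4.3 implies
$$\langle\nabla f(x),x\rangle\ge\tfrac\alpha2\|x\|^2-C. \tag{11}$$

**Step 1: high noise.** Let $j_0$ be the first index with $\ell_j\ge T^{1/4}$. Then $j_0\ge T/2$. For $j<j_0$, we have $w_{j+1}=\ell_{j+1}Y_j+\xi_j$. Lemma A.3 below gives
$$(\alpha+\ell_{j+1}^2)\,\mathbb E\|D_{j+1}\|^2\le\ell_{j+1}^2\,\mathbb E\|D_j\|^2+C .$$
Hence $\mathbb E\|D_{j_0}\|^2\le CT$.

**Step 2: reduction to a Langevin step.** For $j_0\le j<N$, write $s=1/\ell_{j+1}\in[T^{-1},T^{-1/4}]$ and
$$\tau_j=\tfrac12s^{8/3},\qquad\chi_j=\tau_j^{5/4}+h\tau_j^{1/2},\qquad S_j=\sum_{i=j}^{N-1}\tau_i,\qquad S_N=0 .$$
The $\tau_j$ decrease by the factor $(1+h)^{-8/3}\ge1-3h$, and $\tau_{N-1}\le h$. Therefore
$$\tau_j\le3h(1+S_j),\qquad S_{j_0}\ge\frac{cT^{1/3}}{\log T},\qquad\sum_jh\tau_j^{1/2}\le CT^{-1/3}. \tag{12}$$

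Set $Z_j=P_{\mathcal C}D_j$, $d_j=\|D_j-Z_j\|$ and $\Lambda_j=1+\|Z_j\|+\|\xi_j\|$. Let $\nu_j=\nu_{\ell_j,w_j}$, whose potential has Hessian at least $\ell_j^2I/2$.

Integration by parts shows that $g_j:=\ell_je_j$ equals $\mathbb E_{\nu_j}\nabla f$. By (F1),
$$\|g_j-\nabla f(Z_j)\|\le C(s+d_j),\qquad\|g_j\|\le C(\Lambda_j+d_j). \tag{13}$$
For $x_j:=w_j/\ell_j=D_j+g_j/\ell_j^2$, equation (1) reads
$$x_{j+1}=Y_j+\rho_j(1+h)s^2g_j+\sqrt{2\tau_j}\,\xi_j,\qquad\rho_j(1+h)s^2=s^2-\tau_j+O(\chi_j). \tag{14}$$
Here we used $\rho_j=(1-s^{2/3})^{1/2}$. In particular, $\|x_{j+1}-x_j\|\le C(d_j+s^{4/3}\Lambda_j)$.

The gradients of the potentials of $\nu_{j+1}$ and $\nu_j$ differ at $x$ by
$$\ell_{j+1}^2(x_j-x_{j+1})+(\ell_{j+1}^2-\ell_j^2)(x-x_j).$$
By (F1), $\|x-x_j\|_{L^2(\nu_j)}\le C(s+s^2\|g_j\|)$. Since $h\le s^{1/3}$, (F2) gives
$$\|g_{j+1}-g_j\|\le\beta W_2(\nu_j,\nu_{j+1})\le C(d_j+s^{4/3}\Lambda_j).$$

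Insert this, (2), (13) and (14) into $D_{j+1}=x_{j+1}-s^2g_{j+1}$. With $\delta_j=\ell_j^{-2}+1/T$, we obtain
$$D_{j+1}=Z_j-\tau_j\nabla f(Z_j)+\sqrt{2\tau_j}\,\xi_j+E_j,\qquad\|E_j\|\le C_1\delta_jd_j+C\chi_j\Lambda_j, \tag{15}$$
for a constant $C_1\ge1$. Since $Z_j\in\mathcal C$, it follows that
$$d_{j+1}\le\|D_{j+1}-Z_j\|\le d_j/4+C\sqrt{\tau_j}\,\Lambda_j .$$
Define $\Delta_j=4C_1\delta_j\|d_j\|_{L^2}$ and $m_j=(1+\mathbb E\|Z_j\|^2)^{1/2}$. The $\delta_j$ decrease, and $\delta_j\sqrt{\tau_j}\le C\chi_j$. Hence
$$\|E_j\|_{L^2}+\Delta_{j+1}\le\Delta_j/2+C\chi_jm_j. \tag{16}$$

**Step 3: moments.** By (11),
$$1+\mathbb E\|Z_j-\tau_j\nabla f(Z_j)+\sqrt{2\tau_j}\xi_j\|^2\le(1-c\tau_j)m_j^2+C\tau_j .$$
Take square roots, using $m_j\ge1$. Then (15), (16) and $\|Z_{j+1}\|\le\|D_{j+1}\|$ give
$$m_{j+1}+\Delta_{j+1}\le(1-c\tau_j+C\chi_j)(m_j+\Delta_j)+C\tau_j .$$
The part $\tau_j^{5/4}$ of $\chi_j$ is absorbed by $c\tau_j$, and the other part has bounded sum by (12). With Step 1, this yields
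$$m_j\le C+C\sqrt T\,e^{-c(S_{j_0}-S_j)}. \tag{17}$$

**Step 4: comparison with the Langevin chain.** Use the kernels $\mathcal K_\tau$ and the distance $W_\psi$ of Lemma A.4. Let $\pi_{j_0}=\pi$ and $\pi_{j+1}=\pi_j\mathcal K_{\tau_j}$. Set
$$V_j=W_\psi(\mathrm{Law}(Z_j),\pi_j)+\Delta_j .$$
Projection is nonexpansive, so (15), (16) and Lemma A.4(i) give
$$V_{j+1}\le(1-c\tau_j)V_j+C\chi_jm_j .$$
We have $V_{j_0}\le C\sqrt T$. By (17),
$$V_N\le CT^{3/2}e^{-cS_{j_0}}+C\sum_j\chi_je^{-cS_{j+1}} .$$
By (12), the first term is $O(h)$, and the sum is at most
$$Ch^{1/4}\sum_j\tau_j(1+S_j)^{1/4}e^{-cS_{j+1}}+CT^{-1/3}\le Ch^{1/4}.$$
Thus $V_N\le Ch^{1/4}$.

**Step 5: bias of the Langevin chain.** For each integer $i\ge0$, group the steps with $i\le S_j<i+1$ into a block. Its steps have total length at most 2, and each is at most $3h(i+2)$. By Lemma A.4(ii), this block moves $\pi$ by at most $C(h(i+2))^{1/4}$ in $W_2$, and hence in $W_\psi$.

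The steps after this block have total length at least $i-1$. Telescoping over the blocks and applying Lemma A.4(i),
$$W_\psi(\pi_N,\pi)\le C\sum_{i\ge0}e^{-c(i-1)}(h(i+2))^{1/4}\le Ch^{1/4}.$$
Finally, $\mathbb E\|x^{\rm gen}-Z_N\|\le\Delta_N\le V_N$ by (2), and $W_1\le CW_\psi$. The theorem follows. ∎

**Lemma A.3.** *Under Assumption 4.3, for all $\ell\ge0$ and $w$, the vectors $D=D_\ell(w)$ and $e=w-\ell D$ satisfy*
$$\|e\|^2+(\alpha+\ell^2)\|D\|^2\le\|w\|^2+C .$$

*Proof.* For $X\sim\nu_{\ell,w}$, integration by parts gives
$$\mathbb E\langle\nabla f(X),X\rangle+\ell^2\mathbb E\|X\|^2-\ell\langle w,D\rangle=n .$$
By (11) and Jensen's inequality, $\ell\langle w,D\rangle\ge(\ell^2+\alpha/2)\|D\|^2-C$. Substitute this into $\|e\|^2=\|w\|^2-2\ell\langle w,D\rangle+\ell^2\|D\|^2$. ∎

**Lemma A.4.** *Suppose Assumption 4.3 holds. Let $\mathcal K_\tau$ be the kernel $z\mapsto P_{\mathcal C}(z-\tau\nabla f(z)+\sqrt{2\tau}\xi)$. There is a concave increasing $\psi$ with $ct\le\psi(t)\le t$ for which the following holds. Write $W_\psi$ for the transport distance with cost $\psi(\|x-x'\|)$. For $\tau\le c$ and laws $\mu,\mu'$ on $\mathcal C$ with finite second moments,*

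*(i) $W_\psi(\mu\mathcal K_\tau,\mu'\mathcal K_\tau)\le(1-c\tau)W_\psi(\mu,\mu')$;*

*(ii) $W_2^2(\mu\mathcal K_\tau,\pi)\le(1+\beta\tau)W_2^2(\mu,\pi)+C\tau^{3/2}$.*

*Proof.* The case of a single point is trivial. Projection onto $\mathcal C$ factors through projection onto its span. Restricting $f$ to that span, we may assume that $\mathcal C$ contains a ball $B(0,r_0)$.

(i) Consider two points at distance $t$. After the gradient step, their distance $t'$ is at most $(1+\beta\tau)t$. If $t\ge R_0$, it is at most $(1-\alpha\tau/2)t$.

Generate the Gaussian increments by Brownian motions coupled by reflection until they meet. The distance is then a Brownian motion of variance rate 8, started at $t'$ and stopped at zero. For an odd function $\psi$, its expected $\psi$-value at time $\tau$ is $\mathbb E\psi(t'+\sqrt{8\tau}G)$, with $G\sim\mathcal N(0,1)$.

Take $\psi(t)=\mathrm{erf}(\sqrt\beta t)+a t$, where $2a>0$ is the derivative of $\mathrm{erf}(\sqrt\beta t)$ at $R_0$. For small $\tau$, the expectation is
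$$\mathrm{erf}\left(\frac{\sqrt\beta\,t'}{\sqrt{1+16\beta\tau}}\right)+at'\le\mathrm{erf}\big((1-\beta\tau)\sqrt\beta\,t\big)+at' .$$
For $t\le R_0$, this is at most $\psi(t)-a\beta\tau t$. For $t\ge R_0$, it is at most $\psi(t)-a\alpha\tau t/2$. Both are at most $(1-c\tau)\psi(t)$. Projection cannot increase the distance. Rescaling $\psi$ gives (i).

(ii) Couple $X\sim\mu$ and $X'\sim\pi$ optimally. Put $X_1=X-\tau\nabla f(X)$ and $X_2=X_1+\sqrt{2\tau}\xi$, with laws $\mu_1$ and $\mu_2$. For $\tau\le1/\beta$, smoothness gives $f(X_1)\le f(X)-\tau\|\nabla f(X)\|^2/2$. Expanding the square and using $\nabla^2f\succeq-\beta I$,
$$\|X_1-X'\|^2\le(1+\beta\tau)\|X-X'\|^2+2\tau\big(f(X')-f(X_1)\big).$$
Also $\mathbb Ef(X_2)\le\mathbb Ef(X_1)+\beta n\tau$.

Let $\mathcal H(p)=\int p\log p$. The heat-flow inequality [17, Lemma 5] holds for laws with finite second moments and $\mathcal H(\pi)<\infty$. It states that
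$$W_2^2(\mu_2,\pi)\le W_2^2(\mu_1,\pi)+2\tau\big(\mathcal H(\pi)-\mathcal H(\mu_2)\big).$$
Since $\pi$ is supported on the convex set $\mathcal C$,
$$W_2^2(\mu\mathcal K_\tau,\pi)\le W_2^2(\mu_2,\pi)-\mathbb E\,\mathrm{dist}(X_2,\mathcal C)^2 .$$

Let $I_0=\int_{\mathcal C}e^{-f}$ and $I_\tau=\int e^{-f-\mathrm{dist}(\cdot,\mathcal C)^2/(2\tau)}$. Then $\mathcal H(\pi)+\mathbb E_\pi f=-\log I_0$. Nonnegativity of relative entropy gives
$$\mathcal H(\mu_2)+\mathbb E\big[f(X_2)+\mathrm{dist}(X_2,\mathcal C)^2/(2\tau)\big]\ge-\log I_\tau .$$
Combining these bounds,
$$W_2^2(\mu\mathcal K_\tau,\pi)\le(1+\beta\tau)W_2^2(\mu,\pi)+2\beta n\tau^2+2\tau\log(I_\tau/I_0).$$

It remains to show that $I_\tau/I_0\le1+C\sqrt\tau$. By (11), $f(\lambda x)\ge f(x)-C\log\lambda$ for $\lambda\ge1$. Hence $\int_{\lambda\mathcal C}e^{-f}\le\lambda^CI_0$. Convexity gives $\{\mathrm{dist}(\cdot,\mathcal C)\le t\}\subset(1+t/r_0)\mathcal C$. By Fubini's theorem,
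$$I_\tau\le I_0\int_0^\infty te^{-t^2/2}\left(1+\sqrt\tau\,t/r_0\right)^Cdt\le I_0(1+C\sqrt\tau).\qquad∎$$

### A.3 Proof of Theorem 4.5

**Upper bound.** Put $x^*=0$, so that $\|Y_j\|\le\varepsilon_j\|D_j\|$. Define
$$F_j=\frac{\|e_j\|^2}{\max(1,\ell_j^2)}+\alpha\|D_j\|^2 .$$
Lemma A.3, equation (1), monotonicity of $\ell_j$ and Cauchy–Schwarz give
$$F_{j+1}\le\left(\frac{\|e_j\|}{\max(1,\ell_j)}+\varepsilon_j\|D_j\|\right)^2+C\le\left(1+\frac{\varepsilon_j^2}{\alpha}\right)F_j+C .$$
We have $\sum_j\varepsilon_j^2\le1$ and $F_0\le\|z_T\|^2+C$. Hence $F_N\le C(\|z_T\|^2+T)$. Now use $\|x^{\rm gen}\|\le\|D_N\|/(2kT)$.

**Lower bound.** Choose $\frac12T^{-1/2}\le\ell_1<\dots<\ell_{N-1}\le T^{-1/2}$ and $\ell_N=1$. Here $D_j=(1+\ell_jw_j)/(1+\ell_j^2)$ and $Y_j=\varepsilon_jD_j$. The numbers $p_j=-\mathbb Ew_j$ satisfy $-1\le p_1\le0$ and
$$p_{j+1}=p_j+(\ell_j-\varepsilon_j\ell_{j+1})\frac{1-\ell_jp_j}{1+\ell_j^2}.$$
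For $1\le j\le N-2$, this affine map has slope in $[1-1/T,1]$ and intercept in $[\frac1{12}T^{-1/2},T^{-1/2}]$. Thus $c\sqrt T-1\le p_{N-1}\le\sqrt T$.

The last update changes $p$ by at most 2, so $p_N\ge c\sqrt T-3$. Therefore, for large $T$,
$$|\mathbb Ex^{\rm gen}|=\frac{|1-p_N|}{2(1+2kT)}\ge\frac{c'}{k\sqrt T}.\qquad∎$$

### A.4 Proof of Theorem 4.6

(a) Here $D_j=\ell_jw_j/(1+\ell_j^2)$ and $PY_j=PD_j$. Put $\varphi_j=\arctan\ell_j$ and $\varphi_T=\pi/2$. Equation (1) gives
$$Px^{\rm gen}=\prod_{j=0}^{T-1}\cos(\varphi_{j+1}-\varphi_j)\,Pz_T .$$
The increments sum to $\pi/2$, and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. So the product is at most $e^{-\pi^2/(8T)}\le1-1/(2T)$. Under the target law, $PX$ is standard Gaussian in dimension $n-r$. Comparing $L^2$ norms proves the claim.

(b) Recomputing the noise gives $w_{j+1}=w_j+(\ell_{j+1}-\ell_j)Y_j$. The second coordinate of $w_j$ stays fixed and has mean zero. Let $q_j=2+\ell_j^2$, and let $p_j$ be the mean of the first coordinate. The first coordinate of $Y_j$ has mean
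$$\frac{q_j\ell_jp_j+g}{q_j^2-1}\ge\frac{\ell_jp_j}{q_j}+\frac g{q_j^2},$$
where $p_j\ge0$ by induction. With $\varphi_j=\arctan(\ell_j/\sqrt2)$,
$$\frac{p_{j+1}}{\sqrt{q_{j+1}}}\ge\cos(\varphi_{j+1}-\varphi_j)\frac{p_j}{\sqrt{q_j}}+\frac{g(\ell_{j+1}-\ell_j)}{q_j^2\sqrt{q_{j+1}}} .$$
On the geometric schedule, the largest angular increment tends to zero, so the product of the cosines tends to 1. The sum of the last terms tends to
$$g\int_0^\infty(2+\ell^2)^{-5/2}d\ell=g/6 .$$
The first coordinate of the output has mean at least $\ell_Np_N/q_N$, whose lower limit is thus at least $g/6$. Under the target law, that coordinate has mean zero.

(c) If $w_j<0$, then $Y_j\le0$ and $e_j=w_j/(1+\ell_j^2)<0$, so $w_{j+1}<0$. Hence $x^{\rm gen}\le0$ whenever $z_T<0$.

The 1-Lipschitz function $\min\{\max(x,0),1\}$ therefore has mean at most $1/2$ under the output law. Under the target, which is the half-normal law, its mean is $0.631\ldots>5/8$. ∎
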